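# A Penalty Sweep Method for Decentralized Composite Optimization: A Near-Optimal Accuracy-Speed Tradeoff under Strong Convexity, and Polylogarithmic Rounds on Generic Tame Convex Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents on a connected network minimize a sum of private convex functions, each a smooth term plus a nonsmooth term accessed through its proximal mapping. Penalizing disagreement introduces a bias, and reducing the bias slows the computation. We determine this tradeoff up to logarithmic factors when the smooth terms are strongly convex with condition number $\kappa$. Let a concave function $\bar\omega(t)\ge t$ bound how far the solution moves when the consensus constraint is violated by at most $t$. A method that repeatedly sweeps the penalty parameter reaches accuracy $\tilde O(\bar\omega(t))$ in $\tilde O(\sqrt\kappa+\bar\omega(t)/t)$ rounds, with no assumption on Lagrange multipliers. For every such $\bar\omega$, deterministic methods need $\Omega(\bar\omega(t)/t)$ rounds in high dimension. Even a linear $\bar\omega$ does not allow them to converge linearly at a dimension-free rate. We then drop strong convexity and suppose that the functions are tame, for example semialgebraic, and satisfy the usual relative-interior condition. For almost every linear perturbation of one smooth term that leaves the problem solvable, the bias is linear in the penalty parameter. Moreover, a schedule that uses only the smoothness constant and the target accuracy reaches every sufficiently small accuracy $\delta$ in $O(\log^3(1/\delta))$ rounds.**

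***Index Terms*—Decentralized optimization, composite optimization, penalty methods, error bounds, oracle complexity**

## I. Introduction

We study the problem

$$\hat x^*\in\arg\min_{x\in\mathbb R^p}\ \sum_{i=1}^n\big(f_i(x)+g_i(x)\big) \tag{1}$$

on an undirected connected network of $n$ agents. Agent $i$ alone knows the smooth convex function $f_i$ and the closed proper convex function $g_i$. In one *round*, each agent evaluates at most one gradient and one proximal mapping and sends one vector to its neighbors. We count the rounds needed to come within distance $\delta$ of the solution.

Primal methods replace consensus by a quadratic penalty with parameter $\epsilon$ [1]–[3]. For smooth strongly convex problems, the resulting bias is $O(\epsilon)$ [2]. For finite-valued nonsmooth terms, Zhang, Liu, So, and Ling [1] prove a bias of $O(\epsilon^{1/2})$. Their penalty ADMM (PAD) is designed to make small $\epsilon$ affordable, but its proved contraction factor is $1-O(\epsilon)$ for fixed step sizes. Accelerated proximal gradient descent on the penalized problem takes $\tilde O(\epsilon^{-1/2})$ rounds. Both guarantees are polynomial in $1/\delta$ even when the bias is $O(\epsilon)$.

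Exact methods, such as PG-EXTRA [4], NIDS [5], and Fast PG-EXTRA [6], have sublinear guarantees when the $g_i$ differ. This is unavoidable in the worst case [7]–[9]. Linear rates are known under metric subregularity of the primal-dual optimality system [10], [11]. That condition requires the multipliers to be stable as well as the solution, and it can fail for terms as simple as $|x|^{3/2}$ [11].

We show that stability of the multipliers is unnecessary. The proposed penalty sweep method (PSM) has predetermined coefficients and stores a constant number of vectors per agent. Our results are as follows.

1. **An upper bound for arbitrary sensitivity.** PSM converges under an error bound on the primal variable alone, imposed only at the solution (Theorem 1). Under strong convexity, it reaches the accuracy $\bar\omega(t)$ associated with a consensus violation $t$ in about $\sqrt\kappa+\bar\omega(t)/t$ rounds, up to logarithmic factors in both quantities (Corollary 1).
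2. **Generic polylogarithmic complexity.** Consider a tame convex problem that satisfies the relative-interior condition. For almost every solvable linear perturbation of $f_1$, the bias is $O(\epsilon)$ and PSM needs $O(\log^3(1/\delta))$ rounds as $\delta\to0$ (Theorem 2). The nonsmooth terms and the consensus constraint are not perturbed. The exact version of PAD can be sublinear on an open set of such perturbations (Example 1).
3. **Lower bounds.** For deterministic methods in high dimension, the ratio $\bar\omega(t)/t$ is necessary for every concave $\bar\omega(t)\ge t$ (Theorem 3). Even linear sensitivity requires $\Omega(\log^2(1/\delta))$ rounds (Theorem 4).

**TABLE I.** Rounds to reach distance $\delta$ for strongly convex $f_i$, Lipschitz $g_i$, and sensitivity $O(t+t^\theta)$. Only the dependence on $\delta$ is shown.

| Method | $1/2\le\theta<1$ | $\theta=1$ |
|---|---|---|
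| PAD with fixed step sizes [1] | $\tilde O(\delta^{-1/\theta})$ | $\tilde O(\delta^{-1})$ |
| Accelerated penalty method | $\tilde O(\delta^{-1/(2\theta)})$ | $\tilde O(\delta^{-1/2})$ |
| PSM | $\tilde O(\delta^{-(1-\theta)/\theta})$ | $O(\log^{5/2}\frac1\delta\,\log\log\frac1\delta)$ |
| Deterministic lower bound | $\Omega(\delta^{-(1-\theta)/\theta})$ | $\Omega(\log^2\frac1\delta)$ |

Several ingredients come from earlier work. Each stage of PSM is a step of Rockafellar's proximal method of multipliers [12]. Cycling a parameter through many scales is classical in alternating direction iterations for commuting matrices [13]. Proximity bounds drive scaling algorithms for separable and linear programs [14], [15]. Generic regularity of semialgebraic composite problems is established in [16] by perturbing both the objective and the constraints. Our genericity argument is closer to Loi's proof of the Verdier condition [17]. The lower bounds build on the split chains of [8], [9], the rotation argument of [18], and the link between Sylvester equations and low-rank approximation [19].

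### A. Paper Organization

Section II introduces the error bound and develops PSM. Section III states the convergence results, and Section IV states the lower bounds. Section V concludes. The proofs are in the Appendix.

### B. Notations

The matrix $\mathbf x\in\mathbb R^{n\times p}$ has rows $x_i^T$. We write
$$f(\mathbf x)=\sum_if_i(x_i),\qquad g(\mathbf x)=\sum_ig_i(x_i),\qquad \Psi=f+g.$$
All norms are Euclidean or Frobenius, $\mathbf 1$ is the all-ones vector, and $\dagger$ denotes the pseudoinverse. The point $\mathrm{prox}_{cg_i}(x)$ minimizes $g_i+\frac1{2c}\|\cdot-x\|^2$. The symbol $\tilde O$ hides factors polylogarithmic in the accuracy and the problem parameters.

## II. Penalty Sweep Method

Assumptions 1–3 are in force throughout. Assumption 4 is used only where stated.

**Assumption 1.** *Each $f_i$ is convex with an $L_f$-Lipschitz gradient. Each $g_i$ is closed, proper, and convex.*

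**Assumption 2.** *The mixing matrix $W$ is symmetric, nonnegative, and stochastic. Its off-diagonal entries vanish outside the edges of the network, and $\ker(I-W)=\mathrm{span}(\mathbf 1)$.*

**Assumption 3.** *Problem (1) has a solution $\hat x^*$.*

**Assumption 4.** *Each $f_i$ is $\mu_f$-strongly convex. In this case we put $\kappa=L_f/\mu_f$.*

Let $B=(I-W)^{1/2}$, so that $B^2\preceq2I$, and let $\lambda$ be the least nonzero eigenvalue of $B$. The matrix $\hat{\mathbf x}^*=\mathbf 1(\hat x^*)^T$ solves

$$\min_{\mathbf x}\ \Psi(\mathbf x)\quad\text{s.t. } B\mathbf x=0. \tag{2}$$

A *multiplier* is a matrix $\Pi^*$ with $-B\Pi^*\in\partial\Psi(\hat{\mathbf x}^*)$. We do not assume that one exists.

### A. Penalized Approximation and Primal Sensitivity

The penalized problem of [1] is

$$\mathbf x_\epsilon\in\arg\min_{\mathbf x}\ \Big\{\Psi(\mathbf x)+\frac1{2\epsilon}\|B\mathbf x\|^2\Big\}. \tag{3}$$

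Its solutions are optimal among the points with the same consensus violation. Accordingly, for $\mathbf u\in\mathcal U:=B\,\mathrm{dom}\,g$, define

$$\mathcal X(\mathbf v,\mathbf u)=\arg\min_{\mathbf x}\{\Psi(\mathbf x)-\langle\mathbf v,\mathbf x\rangle:\ B\mathbf x=\mathbf u\}.$$

**Definition 1.** *The primal error bound holds with constants $\mu>0$, $\Theta\ge1$, $\eta\ge0$, and $R>0$ if*

$$\|\mathbf x-\hat{\mathbf x}^*\|\le\frac{\|\mathbf v\|}{\mu}+\max\{\Theta\|\mathbf u\|,\eta\} \tag{4}$$

*whenever $\mathbf x\in\mathcal X(\mathbf v,\mathbf u)$, $\|\mathbf v\|\le\mu R$, and $\|\mathbf u\|\le R/\Theta$.*

The tolerance $\eta$ lets (4) describe non-Lipschitz behavior. Under Assumption 4, the set $\mathcal X(0,\mathbf u)$ is a single point $X(\mathbf u)$, and we define the *sensitivity*

$$\omega(t)=\sup\{\|X(\mathbf u)-\hat{\mathbf x}^*\|:\ \mathbf u\in\mathcal U,\ \|\mathbf u\|\le t\}.$$

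**Proposition 1.** *Every solution of (3) lies in $\mathcal X(0,B\mathbf x_\epsilon)$ and satisfies $\|B\mathbf x_\epsilon\|\le\epsilon\|\Pi^*\|$ for every multiplier $\Pi^*$. Under Assumption 4, the following also hold.*

*(a) The bound (4) holds with $\mu=\mu_f$ if and only if $\omega(t)\le\max\{\Theta t,\eta\}$ for all $t\le R/\Theta$.*

*(b) Let $g$ be finite-valued and fix $\epsilon>0$. The points $X(\mathbf u)$ are exactly the solutions of (3) obtained by adding to the $f_i$ linear functions that sum to zero.*

*(c) If $g$ is $M$-Lipschitz, then $\omega(t)^2\le\kappa t^2/\lambda^2+4Mt/(\mu_f\lambda)$.*

*Proof.* See Appendix A. □

The changes in (b) leave problem (1) unchanged. Thus $\omega(t)$ is the worst bias, over these equivalent formulations, of a penalized solution with violation at most $t$. In particular, the bias of (3) is at most $\omega(\epsilon\|\Pi^*\|)$. Part (c) recovers the orders $\epsilon$ and $\epsilon^{1/2}$ of [2] and [1].

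### B. Algorithm Development

Choose $\mu>0$, $\Theta\ge1$, and an integer depth $m\ge1$. For $j=1,\dots,m$, set

$$K=40\sqrt m\,\Theta,\qquad \tau_j=\frac{2^{j-m+4}}{\mu},\qquad \epsilon_j=\frac{\tau_j}{K^2}. \tag{5}$$

A *sweep* starts from the current point $\mathbf x^0$ and from $\Pi^0=0$. It has $m$ stages and returns $\mathbf x^m$.

**Update of $\mathbf x$.** Stage $j$ approximately minimizes

$$\Phi_j(\mathbf x)=\Psi(\mathbf x)+\langle\Pi^{j-1},B\mathbf x\rangle+\frac{\|B\mathbf x\|^2}{2\epsilon_j}+\frac{\|\mathbf x-\mathbf x^{j-1}\|^2}{2\tau_j}. \tag{6}$$

The gradient of $\Phi_j-g$ has Lipschitz constant $L_j=L_f+2/\epsilon_j+1/\tau_j$. Starting at $\mathbf x^{j-1}$, we perform $N=\lceil\log_2(16\sqrt m)\rceil$ consecutive runs of FISTA [20]. Each run has $T_j=\lceil4\sqrt{\tau_jL_j}\rceil$ steps. The result is $\mathbf x^j$.

**Update of $\Pi$.** We then set

$$\Pi^j=\Pi^{j-1}+B\mathbf x^j/\epsilon_j. \tag{7}$$

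As in [1], storing the rows $\bar\pi_i$ of $B\Pi$ removes the matrix square root from the implementation.

**Algorithm 1** PSM run by agent $i$

**Require:** $\mu$, $\Theta$, $m$. Initialize $x_i=0$.

1. **For** each sweep, set $\bar\pi_i=0$ and perform Steps 2–4 for $j=1,\dots,m$.
2. Store the anchor $y_i=x_i$.
3. **Repeat** $N$ times: set $z_i=x_i$ and $s=1$, then do the following $T_j$ times.
   - Exchange $z_i$ with the neighbors.
   - Compute $d_i=\nabla f_i(z_i)+\bar\pi_i+(z_i-\sum_lw_{il}z_l)/\epsilon_j+(z_i-y_i)/\tau_j$.
   - Compute $x_i'=\mathrm{prox}_{g_i/L_j}(z_i-d_i/L_j)$ and $s'=(1+\sqrt{1+4s^2})/2$.
   - Set $z_i=x_i'+\frac{s-1}{s'}(x_i'-x_i)$, then $x_i=x_i'$ and $s=s'$.
4. Exchange $x_i$ and add $(x_i-\sum_lw_{il}x_l)/\epsilon_j$ to $\bar\pi_i$.

### C. Connection between PSM and Existing Methods

With constant parameters and no resets, (6)–(7) is the inexact proximal method of multipliers [12]. PAD keeps $\epsilon$ fixed, while continuation methods [3] tighten the penalty as they proceed.

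A sweep runs in the opposite direction. Its first stage enforces consensus tightly. This stage is cheap because its proximal term is correspondingly strong. Later stages relax both terms together, so their ratio stays fixed, and the multiplier preserves the near-consensus already attained. The multiplier need not converge, and it is discarded after each sweep.

## III. Convergence Analysis of PSM

### A. Convergence under General Convexity

Define

$$\Delta=\Psi(\hat{\mathbf x}^*)-\min_{\mathbf x}\Big\{\Psi(\mathbf x)+\frac\mu{32}\|\mathbf x-\hat{\mathbf x}^*\|^2\Big\}.$$

This number is always finite. It is at most $\Psi(\hat{\mathbf x}^*)-\inf\Psi$, and at most $8\|B\Pi^*\|^2/\mu$ if a multiplier exists. It will enter the round count only through a logarithm. Put

$$r_{\min}=8\max\Big\{\sqrt m\,\eta,\ \sqrt{2^{-m}\Delta/\mu}\Big\}.$$

**Lemma 1.** *Suppose that (4) holds, and let $r>0$ satisfy $r_{\min}\le r\le R$. If a sweep starts within distance $r$ of $\hat{\mathbf x}^*$, then it ends within distance $r/2$.*

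*Proof.* See Appendix B. □

The proof couples two estimates. Monotonicity of $\partial\Psi$ shows that the violation can grow only in response to primal movement. The error bound limits the primal movement as long as the violation is small.

**Theorem 1.** *Suppose that (4) holds with $R\ge\|\hat{\mathbf x}^*\|$, and let $\delta>0$ satisfy $r_{\min}\le\delta\le R$. After $\lceil\log_2(R/\delta)\rceil$ sweeps, and after every later sweep, PSM satisfies $\|\mathbf x-\hat{\mathbf x}^*\|\le\delta$. Each sweep takes*

$$O\Big(\big(\sqrt{L_f/\mu}+\Theta m^{3/2}\big)\log(2m)\Big) \tag{8}$$

*rounds, with an absolute implied constant.*

*Proof.* Apply Lemma 1 with $r=\max\{2^{-s}R,\delta\}$ for $s=0,1,\dots$. Since $\tau_jL_j=2^{j-m+4}L_f/\mu+2K^2+1$, the number of rounds $\sum_j(NT_j+1)$ has the order (8). □

If $\eta=0$, we may take $m=O(\log(1/\delta))$. With the problem data fixed, the total is then
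$$O\big(\log^{5/2}(1/\delta)\,\log\log(1/\delta)\big)$$
rounds.

### B. The Accuracy-Speed Tradeoff under Strong Convexity

Call a function $\bar\omega$ on $(0,\infty)$ *admissible* if it is nondecreasing and $\bar\omega(t)/t$ is nonincreasing and at least $1$. Every concave function with $\bar\omega(t)\ge t$ is admissible.

**Corollary 1.** *Suppose that Assumption 4 holds and that $\omega\le\bar\omega$ for an admissible $\bar\omega$. Fix $t>0$ and run PSM with*

$$\mu=\mu_f,\qquad\Theta=\frac{\bar\omega(t)}t,\qquad m=\Big\lceil\log_2\Big(2+\frac{\Delta}{\mu_f\bar\omega(t)^2}\Big)\Big\rceil.$$

*Then PSM reaches distance $8\sqrt m\,\bar\omega(t)$ in $\tilde O(\sqrt\kappa+\bar\omega(t)/t)$ rounds.*

*In particular, suppose that $\omega(t)\le C(t+t^\theta)$ for all $t$, with fixed $C\ge1$ and $\theta\in(0,1]$. Then distance $\delta\le1$ is reached in $\tilde O(\sqrt\kappa+\delta^{-(1-\theta)/\theta})$ rounds.*

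*Proof.* Admissibility gives $\omega(s)\le\max\{\Theta s,\bar\omega(t)\}$ for all $s$. By Proposition 1(a), (4) holds with $\eta=\bar\omega(t)$ and any $R$. Here $r_{\min}=8\sqrt m\,\eta$, so Theorem 1 gives the first claim.

For the second claim, take $m=\lceil\log_2(2+64\Delta/(\mu_f\delta^2))\rceil$ and choose $t$ with $C(t+t^\theta)=\delta/(8\sqrt m)$. Then $r_{\min}\le\delta$ and $\Theta=\tilde O(\delta^{1-1/\theta})$. □

When a multiplier exists, the bias guarantee for (3) is $\bar\omega(t)$ with $t=\epsilon\|\Pi^*\|$. The cost of matching this guarantee is therefore essentially the bias bound divided by $\epsilon\|\Pi^*\|$.

The two known regimes are special cases. For $M$-Lipschitz $g$, Proposition 1(c) allows $\Theta=\sqrt{2\kappa}/\lambda+8M/(\mu_f\lambda\eta)$. Theorem 1 then gives

$$\tilde O\Big(\frac1\lambda\Big(\sqrt\kappa+\frac M{\mu_f\delta}\Big)\Big)$$

rounds. Up to logarithms, this is the optimal smooth rate [21] when $M=0$, and it has the usual $1/\delta$ dependence otherwise.

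### C. Generic Tame Problems

We call the functions $f_i,g_i$ *tame* if they are all definable in one o-minimal expansion of the real field [22]. This includes semialgebraic functions and functions built from them with exponentials and logarithms. Examples are the logistic loss, $\ell_q$ and Schatten norms, entropies, and semidefinite constraints.

For $w\in\mathbb R^p$, let $P_w$ denote problem (1) with $f_1$ replaced by $f_1-\langle w,\cdot\rangle$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, the functions are tame, and $\bigcap_i\mathrm{ri}\,\mathrm{dom}\,g_i\ne\emptyset$. For Lebesgue almost every $w$ such that $P_w$ has a solution, the following hold for $P_w$.*

*(a) There is a constant $C$ such that $\|\mathbf x-\hat{\mathbf x}^*\|\le C(\|\mathbf v\|+\|\mathbf u\|)$ whenever $\mathbf x\in\mathcal X(\mathbf v,\mathbf u)$ and $\|\mathbf v\|,\|\mathbf u\|\le1/C$.*

*(b) The solutions of (3) satisfy $\|\mathbf x_\epsilon-\hat{\mathbf x}^*\|=O(\epsilon)$ as $\epsilon\to0$.*

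*(c) For all sufficiently large $m$, running $m$ sweeps of PSM with $\mu=1/m$ and $\Theta=m^{1/4}$ takes at most $m^3$ rounds and gives $\|\mathbf x-\hat{\mathbf x}^*\|\le2^{-m/3}$.*

*Proof.* See Appendix C. □

Part (b) shows that, for generic tame data, the bias has the same order as in the smooth case. The schedule in (c) uses no problem constant other than $L_f$. The threshold for $m$ depends on the problem, and we do not bound it.

Cutting-plane methods also have logarithmic dependence on $\delta$ in fixed dimension, but they maintain a localization set. Part (c) concerns a predetermined recursion with $O(p)$ memory per agent. The next example adapts [11, Remark 4]. It shows that the standard fixed-step recursion does not share this property.

**Example 1.** Let $n=2$, $p=1$, and $W=\frac12\mathbf 1\mathbf 1^T$. Take

$$f_1=\tfrac12x^2-wx,\qquad f_2=\tfrac12x^2,\qquad g_1=\tfrac23|x|^{3/2},\qquad g_2=|x|.$$

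Run PAD from zero with $\epsilon=0$ and any step sizes $c,\alpha>0$ allowed in [1], that is, $c<1/(1+\alpha)$. The choice $c\alpha=1/2$ is PG-EXTRA. Let $0<w\le c/8$, so that $\hat x^*=0$, and put $z^k=w-\bar\pi_1^k$.

We claim that $x_2^k=0$, $0\le x_1^k\le cz^k$, and $0<z^k\le w$ for all $k$. Suppose that this holds at step $k$. Agent 2 then applies $\mathrm{prox}_{cg_2}$ to $c(\frac\alpha2x_1^k+w-z^k)\in[0,c]$, so $x_2^{k+1}=0$. The updates of agent 1 are

$$x_1^{k+1}+c\sqrt{x_1^{k+1}}=\Big(1-c-\frac{c\alpha}2\Big)x_1^k+cz^k\in[cz^k,2cz^k],\qquad z^{k+1}=z^k-\frac\alpha2x_1^{k+1}.$$

Thus $x_1^{k+1}\le4(z^k)^2\le cz^k/2$ and $z^{k+1}\ge z^k(1-2\alpha z^k)\ge z^k/2$, which proves the claim.

The same relations give $1/z^{k+1}\le1/z^k+4\alpha$ and $x_1^{k+1}\ge(cz^k/2)^2$. The error is therefore $\Omega(k^{-2})$ for every $w\in(0,c/8]$.

## IV. Lower Bounds

In this section, $n=2$, $W=\frac12\mathbf 1\mathbf 1^T$, and $f_1=f_2=\frac12\|x-\beta\|^2$. Thus $\mu_f=\kappa=\lambda=1$.

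A *deterministic method* is given $\beta$. In each round, it queries each agent once at any point $x$ with any $c>0$, and receives $g_i(x)$ and $\mathrm{prox}_{cg_i}(x)$. Its queries and its output may depend arbitrarily on all earlier answers.

**Theorem 3.** *Let $\bar\omega$ be admissible, let $t>0$, and let $k\ge1$ satisfy $4k+2\le\bar\omega(t)/t$. For every deterministic method, there is a problem in dimension $6k+3$ with $\omega\le11\bar\omega$ on which the output after $k$ rounds satisfies*

$$\|x-\hat x^*\|\ge\bar\omega(t)/5.$$

*In this problem, each $g_i$ is $(5\bar\omega(t)^2/t)$-Lipschitz, $\|\hat{\mathbf x}^*\|\le5\bar\omega(t)$, and $\Delta\le\bar\omega(t)^3/t$.*

*Proof.* See Appendix D. □

Corollary 1 is therefore optimal in its dependence on $\bar\omega$, up to logarithmic factors in the accuracy and in the number of rounds. For $\bar\omega(t)=t+t^\theta$ with $\theta<1$, the lower bound is $\Omega(\delta^{-(1-\theta)/\theta})$. If $\theta\ge1/2$ and $t\le1$, the hard functions are $20$-Lipschitz.

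**Theorem 4.** *For every $k\ge1$ and every deterministic method, there is a problem in dimension $O(k^2)$ with convex quadratic $g_i$, $\omega(t)\le\sqrt2\,t$, $\|\hat{\mathbf x}^*\|\le\sqrt2$, and $\Delta\le1$, on which the output after $k$ rounds satisfies*

$$\|x-\hat x^*\|\ge\frac2{\sqrt{k+2}}\,e^{-2\pi\sqrt{k+2}}.$$

*Proof.* See Appendix E. □

**Remark 1.** The sensitivity cannot be replaced by the bias along the single path $\epsilon\mapsto\mathbf x_\epsilon$. In the construction of Appendix D, take $\rho=q^{-2}$. Then $\omega(t)\le3qt$. Since $f_1=f_2$ and the $g_i$ are $5q\rho$-Lipschitz, there is a multiplier of norm at most $8q\rho$. Hence $\|\mathbf x_\epsilon-\hat{\mathbf x}^*\|\le24\epsilon$ for all $\epsilon$. Nevertheless, this family requires $\Omega(\delta^{-1/2})$ rounds.

## V. Conclusion

For strongly convex composite problems, the worst-case cost of a given accuracy is governed, up to logarithms, by $\sqrt\kappa$ and by the ratio of the solution's displacement to the consensus violation that causes it. PSM attains this cost without any regularity of the multipliers. For tame convex problems with the relative-interior condition, the displacement is generically linear, and polylogarithmically many rounds suffice.

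The lower bounds cover deterministic methods only. In the linear case, the optimal power of $\log(1/\delta)$ is determined only to lie between $2$ and $5/2$. The constants in PSM have not been optimized, and the method has not been tested numerically.

## Appendix

### A. Proof of Proposition 1

The penalty is constant on each set $\{B\mathbf x=\mathbf u\}$, so $\mathbf x_\epsilon\in\mathcal X(0,\mathbf u)$ for $\mathbf u=B\mathbf x_\epsilon$. Also, $-B\mathbf u/\epsilon\in\partial\Psi(\mathbf x_\epsilon)$. Monotonicity gives $\langle\Pi^*-\mathbf u/\epsilon,\mathbf u\rangle\ge0$, and hence $\|\mathbf u\|\le\epsilon\|\Pi^*\|$.

(a) Strong convexity gives $\|\mathbf x-X(\mathbf u)\|\le\|\mathbf v\|/\mu_f$ for $\mathbf x\in\mathcal X(\mathbf v,\mathbf u)$. This proves sufficiency. For necessity, take $\mathbf v=0$.

(b) Linear functions that sum to zero add a term $\langle\Lambda,B\mathbf x\rangle$ to $\Psi$. The penalized solution is then again of the form $X(\mathbf u)$. Conversely, since $g$ is finite-valued, $-B\Pi\in\partial\Psi(X(\mathbf u))$ for some $\Pi$. The choice $\Lambda=\Pi-\mathbf u/\epsilon$ makes $X(\mathbf u)$ the penalized solution.

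(c) Let $\mathbf d=X(\mathbf u)-\hat{\mathbf x}^*$ and $\mathbf z=B^\dagger\mathbf u$. Let $\mathbf p$ and $\mathbf s$ be the differences of the gradients of $f$ and of the subgradients of $g$ in the two optimality conditions. Then $\mathbf p+\mathbf s\perp\ker B$, $\mathbf d-\mathbf z\in\ker B$, and $\langle\mathbf s,\mathbf d\rangle\ge0$. With $Q=\langle\mathbf p,\mathbf d\rangle$, cocoercivity gives

$$Q\le\langle\mathbf p+\mathbf s,\mathbf z\rangle\le\big(\sqrt{L_fQ}+2M\big)\|\mathbf z\|.$$

Therefore $\mu_f\|\mathbf d\|^2\le Q\le L_f\|\mathbf z\|^2+4M\|\mathbf z\|$. Finally, $\|\mathbf z\|\le\|\mathbf u\|/\lambda$. □

### B. Proof of Lemma 1

By (4), the solution set of (2) is bounded. Thus $\Psi$ has no nonzero direction of recession in $\ker B$. It follows that $\mathcal X(0,\mathbf u)\ne\emptyset$ for every $\mathbf u\in\mathcal U$ [23, Theorem 27.3].

Let $\tilde{\mathbf x}^j$ be the exact minimizer of $\Phi_j$, and define

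$$\mathbf a^j=\mathbf x^{j-1}-\tilde{\mathbf x}^j,\qquad\mathbf e^j=\mathbf x^j-\tilde{\mathbf x}^j,\qquad\mathbf u^j=B\tilde{\mathbf x}^j,$$
$$\mathbf v^j=\mathbf a^j/\tau_j,\qquad\tilde\Pi^j=\Pi^{j-1}+\mathbf u^j/\epsilon_j.$$

The optimality condition for (6) reads

$$\mathbf v^j-B\tilde\Pi^j\in\partial\Psi(\tilde{\mathbf x}^j). \tag{9}$$

In particular, $\tilde{\mathbf x}^j\in\mathcal X(\mathbf v^j,\mathbf u^j)$.

*Step 1: the inner error.* Since $\tau_j/\epsilon_j=K^2$, the quadratic terms of (6) give

$$\Phi_j(\mathbf x)-\Phi_j(\tilde{\mathbf x}^j)\ge\frac{\|\mathbf x-\tilde{\mathbf x}^j\|^2+K^2\|B(\mathbf x-\tilde{\mathbf x}^j)\|^2}{2\tau_j}. \tag{10}$$

After $T$ FISTA steps from a point $\mathbf z$, the left side is at most $2L_j\|\mathbf z-\tilde{\mathbf x}^j\|^2/(T+1)^2$ [20, Theorem 4.4]. For $T=T_j$, the numerator in (10) is therefore at most $\frac14\|\mathbf z-\tilde{\mathbf x}^j\|^2$. After $N$ runs,

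$$\|\mathbf e^j\|^2+K^2\|B\mathbf e^j\|^2\le\frac{\|\mathbf a^j\|^2}{256m}. \tag{11}$$

*Step 2: the first violation.* Apply (10) with $j=1$ and $\mathbf x=\hat{\mathbf x}^*$. Since $\Pi^0=0$ and $1/(2\tau_1)\ge\mu/32$,

$$\frac{K^2\|\mathbf u^1\|^2}{\tau_1}\le\Psi(\hat{\mathbf x}^*)-\Psi(\tilde{\mathbf x}^1)-\frac{\|\tilde{\mathbf x}^1-\hat{\mathbf x}^*\|^2}{2\tau_1}+\frac{r^2}{2\tau_1}\le\Delta+\frac{r^2}{2\tau_1}.$$

The condition $r\ge r_{\min}$ gives $\tau_1\Delta\le r^2/2$. Hence

$$K^2\|\mathbf u^1\|^2\le r^2. \tag{12}$$

*Step 3: growth of the violation.* For $j\ge2$, (9) and monotonicity of $\partial\Psi$ give

$$\langle\tilde\Pi^j-\tilde\Pi^{j-1},\mathbf u^j-\mathbf u^{j-1}\rangle\le\langle\mathbf v^j-\mathbf v^{j-1},\tilde{\mathbf x}^j-\tilde{\mathbf x}^{j-1}\rangle.$$

Here $\tilde\Pi^j-\tilde\Pi^{j-1}=(\mathbf u^j+2B\mathbf e^{j-1})/\epsilon_j$ and $\tilde{\mathbf x}^j-\tilde{\mathbf x}^{j-1}=\mathbf e^{j-1}-\mathbf a^j$. Multiplying by $\tau_j=2\tau_{j-1}$ yields

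$$K^2\langle\mathbf u^j+2B\mathbf e^{j-1},\mathbf u^j-\mathbf u^{j-1}\rangle\le\langle\mathbf a^j-2\mathbf a^{j-1},\mathbf e^{j-1}-\mathbf a^j\rangle.$$

The right side is at most $\frac14\|\mathbf e^{j-1}-2\mathbf a^{j-1}\|^2$. Completing the square in $\mathbf u^j-\mathbf u^{j-1}$ shows that the left side is at least

$$\frac{K^2}2\big(\|\mathbf u^j\|^2-\|\mathbf u^{j-1}\|^2\big)-2K^2\|B\mathbf e^{j-1}\|^2.$$

Using (11), we obtain

$$K^2\|\mathbf u^j\|^2\le K^2\|\mathbf u^{j-1}\|^2+3\|\mathbf a^{j-1}\|^2. \tag{13}$$

*Step 4: the primal movement.* Put $\sigma=r/(8\sqrt m)$, so that $\sigma\ge\eta$. Suppose that

$$K\|\mathbf u^j\|\le5r,\quad\text{or equivalently,}\quad\Theta\|\mathbf u^j\|\le\sigma. \tag{14}$$

Choose $\mathbf y\in\mathcal X(0,\mathbf u^j)$. By (4), $\|\mathbf y-\hat{\mathbf x}^*\|\le\sigma$. The points $\mathbf y$ and $\tilde{\mathbf x}^j$ have the same violation. Their optimality therefore gives

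$$\langle\mathbf v^j,\tilde{\mathbf x}^j-\mathbf y\rangle\ge\Psi(\tilde{\mathbf x}^j)-\Psi(\mathbf y)\ge0,$$

an inequality in which no multiplier appears. It follows that $\langle\mathbf a^j,\tilde{\mathbf x}^j-\hat{\mathbf x}^*\rangle\ge-\sigma\|\mathbf a^j\|$, and so

$$\begin{aligned}\|\tilde{\mathbf x}^j-\hat{\mathbf x}^*\|^2&\le\|\mathbf x^{j-1}-\hat{\mathbf x}^*\|^2-\|\mathbf a^j\|^2+2\sigma\|\mathbf a^j\|\\&\le\|\mathbf x^{j-1}-\hat{\mathbf x}^*\|^2-\tfrac34\|\mathbf a^j\|^2+4\sigma^2.\end{aligned}$$

Young's inequality and (11) give

$$\|\mathbf x^j-\hat{\mathbf x}^*\|^2\le\Big(1+\frac1m\Big)\|\tilde{\mathbf x}^j-\hat{\mathbf x}^*\|^2+\frac14\|\mathbf a^j\|^2.$$

Define $E_j=\|\mathbf x^j-\hat{\mathbf x}^*\|^2+\frac12\sum_{l\le j}\|\mathbf a^l\|^2$. We have shown that (14) implies

$$E_j\le\Big(1+\frac1m\Big)\Big(E_{j-1}+\frac{r^2}{16m}\Big). \tag{15}$$

*Step 5: induction.* By (12), condition (14) holds for $j=1$. Suppose that it holds through stage $j$. Since $E_0\le r^2$, (15) gives

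$$E_j\le\frac{17}{16}\Big(1+\frac1m\Big)^mr^2\le3r^2.$$

Thus $\sum_{l\le j}\|\mathbf a^l\|^2\le6r^2$. If $j<m$, then (12) and (13) give $K^2\|\mathbf u^{j+1}\|^2\le19r^2$. Therefore (14) holds at every stage, and $\|\mathbf a^m\|\le\sqrt6\,r$.

At the last stage, $\|\mathbf v^m\|=\mu\|\mathbf a^m\|/16\le\mu R$. Applying (4) to $\tilde{\mathbf x}^m$ and using (11), we conclude that

$$\|\mathbf x^m-\hat{\mathbf x}^*\|\le\frac{\|\mathbf a^m\|}{16}+\sigma+\frac{\|\mathbf a^m\|}{16}\le\frac{\sqrt6+1}8\,r<\frac r2.\qquad\square$$

### C. Proof of Theorem 2

We use the following standard facts about o-minimal structures [22].

- Sets and functions described by first-order formulas in definable objects are definable. A definable family of nonempty sets has a definable selection.
- A definable set with empty interior is null. A definable function is $C^2$ on an open definable subset of its domain whose complement in the domain is null.
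- A definable function of one variable is monotone and $C^1$ on each of finitely many open intervals, which cover its domain up to finitely many points. In a definable family, the number of intervals is uniformly bounded.

*Step 1: the value function.* Let $\Psi$ be the unperturbed objective and let $\mathcal L=\mathrm{span}\,\mathcal U$. The relative-interior condition gives $0\in\mathrm{ri}\,\mathcal U$. Fix $t_0>0$ such that the closed ball of radius $t_0$ in $\mathcal L$ lies in $\mathrm{ri}\,\mathcal U$.

Every $\mathbf x$ with $B\mathbf x=\mathbf u$ has the form $\mathbf 1\xi^T+B^\dagger\mathbf u$ with $\xi\in\mathbb R^p$. For $\mathbf u\in\mathcal U$, define

$$V(w,\mathbf u)=\sup_\xi\{\langle w,\xi\rangle-\Psi(\mathbf 1\xi^T+B^\dagger\mathbf u)\}.$$

This function is definable, convex in $w$, and concave in $\mathbf u$. For problem $P_w$,

$$\mathbf 1\xi^T+B^\dagger\mathbf u\in\mathcal X(\mathbf v,\mathbf u)\iff\xi\in\partial_wV(w+\mathbf v^T\mathbf 1,\mathbf u). \tag{16}$$

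Let $\mathcal O$ be the interior of the convex set $\mathrm{dom}\,V(\cdot,0)$. Almost every $w$ for which $P_w$ is solvable lies in $\mathcal O$.

The functions $\xi\mapsto\Psi(\mathbf 1\xi^T+B^\dagger\mathbf u)$, $\mathbf u\in\mathcal U$, share one recession function. The domains of their conjugates therefore have the same closure [23, Theorem 13.3], and hence the same interior. Thus $V$ is finite on $\mathcal O\times\mathrm{ri}\,\mathcal U$. It is Lipschitz on compact subsets of this set [23, Theorem 35.1].

Let $\mathcal O_1\subseteq\mathcal O$ be an open definable set of full measure on which $V(\cdot,0)$ is $C^2$. Write $\xi^*(w)=\nabla_wV(w,0)$. If $\mathcal L=\{0\}$, part (a) now follows from (16). We therefore assume that $\mathcal L\ne\{0\}$.

*Step 2: a pointwise bound.* For $w\in\mathcal O_1$, $0<t\le t_0$, and $l=1,\dots,p$, put

$$\varphi_l(w,t)=\frac1t\sup\{|\xi_l-\xi_l^*(w)|:\ \mathbf u\in\mathcal L,\ \|\mathbf u\|=t,\ \xi\in\partial_wV(w,\mathbf u)\}.$$

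This function is finite and definable, so it has a limit in $[0,\infty]$ as $t\downarrow0$. Let $Z_l$ be the definable set of $w$ for which the limit is infinite. We show that $Z_l$ has empty interior.

Otherwise, $Z_l$ contains a segment $w(s)=w_0+se_l$, $s\in I$, where $I$ is a nondegenerate compact interval and $e_l$ is the $l$th unit vector. Select definably a matrix $\mathbf u(s,t)$ of norm $t$ for which some subgradient attains at least half of the above supremum. Set

$$D(s,\mathbf u)=V(w(s),\mathbf u)-V(w(s),0),\qquad\gamma_t(s)=D(s,\mathbf u(s,t)).$$

For some $C_0$, the function $D(s,\cdot)$ is $C_0$-Lipschitz on the ball of radius $t_0$, uniformly in $s\in I$. Hence $|\gamma_t|\le C_0t$, and

$$|D(s',\mathbf u(s,t))-D(s,\mathbf u(s,t))|\le|\gamma_t(s')-\gamma_t(s)|+C_0\|\mathbf u(s',t)-\mathbf u(s,t)\|.$$

For every $\xi\in\partial_wV(w(s),\mathbf u)$, the number $\xi_l-\xi^*_l(w(s))$ lies between the left and right derivatives of $D(\cdot,\mathbf u)$ at $s$. Divide the last inequality by $|s'-s|$ and let $s'\to s$ from each side. For each $t$ and all but finitely many $s$, this gives

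$$\frac12\varphi_l(w(s),t)\le\frac{|\gamma_t'(s)|}t+C_0\frac{\|\partial_s\mathbf u(s,t)\|}t. \tag{17}$$

The function $\gamma_t/t$ and the entries of $\mathbf u(\cdot,t)/t$ are uniformly bounded, and they have a uniformly bounded number of monotone pieces. The integral over $I$ of the right side of (17) is therefore bounded independently of $t$. The left side tends to infinity at every $s\in I$, which contradicts Fatou's lemma. Thus each $Z_l$ has empty interior and is null.

*Step 3: local uniformity.* For each $w\in\mathcal O_1\setminus\bigcup_lZ_l$, there is a number $C(w)\ge1/t_0$ such that

$$\|\xi-\xi^*(w)\|\le C(w)\|\mathbf u\|\quad\text{whenever }\mathbf u\in\mathcal L,\ \|\mathbf u\|\le1/C(w),\ \xi\in\partial_wV(w,\mathbf u).$$

Select $C(\cdot)$ definably. It is continuous on an open set $\mathcal O_2$ of full measure in $\mathcal O$. Near any $w\in\mathcal O_2$, the function $C(\cdot)$ is bounded and $\xi^*$ is Lipschitz.

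By (16), every $\mathbf x=\mathbf 1\xi^T+B^\dagger\mathbf u\in\mathcal X(\mathbf v,\mathbf u)$ with small $(\mathbf v,\mathbf u)$ then satisfies $\|\xi-\xi^*(w)\|=O(\|\mathbf v\|+\|\mathbf u\|)$. Since
$$\|\mathbf x-\hat{\mathbf x}^*\|\le\sqrt n\,\|\xi-\xi^*(w)\|+\|\mathbf u\|/\lambda,$$
this proves (a).

*Step 4: parts (b) and (c).* The relative-interior condition and the subdifferential sum rule provide a multiplier. Part (b) follows from (a) and Proposition 1.

For (c), fix $R>\|\hat{\mathbf x}^*\|$. For large $m$, part (a) implies (4) with $\mu=1/m$, $\Theta=m^{1/4}$, and $\eta=0$. Also $\Delta\le8m\|B\Pi^*\|^2$, so $r_{\min}=O(m2^{-m/2})$. For large $m$, Theorem 1 thus applies with $\delta=2^{-m/3}$, and $m$ sweeps suffice. By (8), they take $O(m^{11/4}\log m)$ rounds, which is eventually at most $m^3$. □

### D. Proof of Theorem 3

We first reduce deterministic methods to span methods, following [18]. Let $(\beta,g_1,g_2)$ be a problem on $\mathbb R^q$ with $\beta\ne0$. For a linear isometry $U:\mathbb R^q\to\mathbb R^p$, its *lift* is the problem $(U\beta,\,g_1\circ U^T,\,g_2\circ U^T)$. Up to a rotation, lifting only appends coordinates on which $\beta$ vanishes and the $g_i$ do not depend.

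**Lemma 2.** *For every deterministic method and $p=q+2k+1$, there is a lift on which the output $x$ after $k$ rounds satisfies $U^Tx\in\mathcal K_{2k}$. Here $\mathcal K_0=\mathrm{span}\{\beta\}$ and*

$$\mathcal K_s=\mathcal K_{s-1}+\mathrm{span}\{\mathrm{prox}_{c_sg_{i_s}}(\xi_s)\}\quad\text{for some }\xi_s\in\mathcal K_{s-1},$$

*where $i_s$ and $c_s$ are the agent and the parameter of the $s$th query.*

*Proof.* Define $U$ first on $\mathcal K_0$, and extend it as the method runs. Write the $s$th query point as $U\xi_s+\zeta_s$, with $\xi_s\in\mathcal K_{s-1}$ and $\zeta_s\perp U\mathcal K_{s-1}$. Extend $U$ isometrically to $\mathcal K_s$, keeping its range orthogonal to $\zeta_1,\dots,\zeta_s$. Return $g_{i_s}(\xi_s)$ and $\zeta_s+U\mathrm{prox}_{c_sg_{i_s}}(\xi_s)$.

Decompose the output in the same way. Then complete $U$ with range orthogonal to all $2k+1$ vectors $\zeta_s$, which the choice of $p$ allows. Every answer is correct for the resulting lift. □

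The error on the lift is at least the distance from $\mathcal K_{2k}$ to the solution $x^*$ of the original problem. Note also that $\|x_1-x_2\|=\sqrt2\,\|B\mathbf x\|$.

*The instance.* Let $q=4k+2$, $\rho=\bar\omega(t)$, $a=\rho/\sqrt q$, $b=qa$, and $\beta=be_1$. Let $\psi$ be the convex function with $\psi(0)=0$ whose derivative $\psi'(s)$ is the projection of $q^2s$ onto $[-2b,2b]$. For $x=(x^{(1)},\dots,x^{(q)})$, define

$$g_i(x)=\sum_{\substack{1\le l<q\\ l\equiv i\ (\mathrm{mod}\ 2)}}\psi\big(x^{(l)}-x^{(l+1)}\big)+3b\sum_{l=1}^q\max\{|x^{(l)}|-3a,\,0\}. \tag{18}$$

Each $g_i$ is Lipschitz with constant $5b\sqrt q=5q\rho\le5\rho^2/t$. Since $\Psi\ge0$, we have $\Delta\le\Psi(0)=q\rho^2\le\rho^3/t$.

*Its solution.* Let $H$ be the Laplacian of the path on $q$ vertices, and let $x^*$ solve $(q^2H+2I)x^*=2\beta$. The coordinates of $x^*$ have mean $a$. They are proportional to $\cosh(\gamma(q+\frac12-l))$, where $2\cosh\gamma-2=2/q^2$. Since $\gamma q\le\sqrt2$ and $\cosh\sqrt2<3$, every coordinate lies in $(a/3,3a)$.

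Summing the equations with index greater than $l$ gives

$$q^2\big(x^{*(l)}-x^{*(l+1)}\big)=2\sum_{l'>l}x^{*(l')}\in[0,2b].$$

Thus all terms $\psi$ are in their quadratic range at $x^*$, and the second sum in (18) is inactive. Therefore $x^*$ solves (1), and $\|\hat{\mathbf x}^*\|\le3a\sqrt{2q}\le5\rho$.

*The error.* Each $g_i$ is a sum of functions of disjoint blocks of at most two consecutive coordinates, and each of these functions is minimized at zero. A proximal step thus increases the largest nonzero index by at most one. All vectors in $\mathcal K_{2k}$ vanish beyond index $2k+1=q/2$. The error is at least $\sqrt{q/2}\cdot a/3\ge\rho/5$.

*The sensitivity.* Let $X(\mathbf u)$ have rows $x_1,x_2$, and put $\mathbf d=X(\mathbf u)-\hat{\mathbf x}^*$. Let $\tilde f$ consist of $f$ and the $\psi$-terms. It is $1$-strongly convex and $(1+2q^2)$-smooth, and $\Psi-\tilde f$ is separable across coordinates.

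Let $\mathbf p$ and $\mathbf s$ be the differences of the gradients of $\tilde f$ and of the subgradients of $\Psi-\tilde f$ in the two optimality conditions. Then $\mathbf p+\mathbf s\perp\ker B$, and $s_i^{(l)}d_i^{(l)}\ge0$ for all $i$ and $l$.

Let $z^{(l)}$ be the median of $0,d_1^{(l)},d_2^{(l)}$, and put $\mathbf d'=\mathbf d-\mathbf 1z^T$. If $z^{(l)}\ne0$, both $d_i^{(l)}$ have its sign. Hence $\langle\mathbf s,\mathbf 1z^T\rangle\ge0$, which gives $\langle\mathbf p,\mathbf d\rangle\le\langle\mathbf p,\mathbf d'\rangle$. The two entries in each column of $\mathbf d'$ have a nonpositive product, so $\|\mathbf d'\|^2\le\|d_1-d_2\|^2=2\|\mathbf u\|^2$. By cocoercivity,

$$\|\mathbf d\|^2\le\langle\mathbf p,\mathbf d\rangle\le(1+2q^2)\|\mathbf d'\|^2\le9q^2\|\mathbf u\|^2. \tag{19}$$

Next, fix $l\le q$. If $x_1^{(l)}$ and $x_2^{(l)}$ both exceeded $3a$, the sum of the agents' $l$th partial derivatives would exceed $-2b-4b+6b=0$. This contradicts optimality. Likewise, they cannot both be less than $-3a$. Thus
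$$|d_i^{(l)}|\le6a+|x_1^{(l)}-x_2^{(l)}|.$$
On appended coordinates, $d_1^{(l)}=-d_2^{(l)}$. Consequently,

$$\|\mathbf d\|\le6a\sqrt{2q}+2\|\mathbf u\|\le9\rho+2\|\mathbf u\|. \tag{20}$$

For $s\le t$, (19) gives $\omega(s)\le3s\,\bar\omega(t)/t\le3\bar\omega(s)$. For $s\ge t$, (20) gives $\omega(s)\le11\bar\omega(s)$. □

### E. Proof of Theorem 4

Let $d=k+2$, $\gamma=\pi/\sqrt d$, and $A=\mathrm{diag}(a_1,\dots,a_d)$ with $a_l=e^{\gamma(l-1)}$. On the space of $d\times d$ matrices, take

$$\beta=\frac1d\mathbf 1\mathbf 1^T,\qquad g_1(Y)=\frac12\langle Y,(A-I)Y\rangle,\qquad g_2(Y)=\frac12\langle Y,Y(A-I)\rangle.$$

The solution satisfies $AY^*+Y^*A=2\beta$, so $Y^*_{ll'}=2/(d(a_l+a_{l'}))$. Hence $\|Y^*\|\le1$ and $\Delta\le\Psi(0)=1$.

Both local objectives are strictly convex quadratics that are separable in the same coordinates. In each coordinate, the two rows of $X(\mathbf u)-\hat{\mathbf x}^*$ therefore have a nonpositive product. This gives $\omega(t)\le\sqrt2\,t$, also for every lift.

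Apply Lemma 2. The proximal mapping of $g_2$ multiplies on the right and does not enlarge the column space. That of $g_1$ multiplies on the left by $(I+c(A-I))^{-1}$. After $s$ queries to agent 1, with parameters $c_1,\dots,c_s$, the columns of all reachable matrices lie in

$$\Big\{P(A)\prod_{j\le s}\big(I+c_j(A-I)\big)^{-1}\mathbf 1:\ P\text{ a polynomial of degree at most }s\Big\}.$$

Every matrix in $\mathcal K_{2k}$ thus has rank at most $k+1<d$. Its distance from $Y^*$ is at least the least singular value of $Y^*$.

Write $Y^*=\frac1dA^{-1/2}TA^{-1/2}$, where $T_{ll'}=\mathrm{sech}(\gamma(l-l')/2)$. The identity $\mathrm{sech}(x/2)=\int_{\mathbb R}e^{\mathrm ix\xi}\,\mathrm{sech}(\pi\xi)\,d\xi$ gives

$$z^TTz=\int_{\mathbb R}\Big|\sum_lz_le^{\mathrm il\gamma\xi}\Big|^2\mathrm{sech}(\pi\xi)\,d\xi\ge\frac{2\pi}\gamma e^{-\pi^2/\gamma}\|z\|^2.$$

For the inequality, we restricted the integral to $|\xi|\le\pi/\gamma$ and used Parseval's identity. Therefore

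$$\lambda_{\min}(Y^*)\ge\frac1d\,e^{-\gamma d}\cdot\frac{2\pi}\gamma e^{-\pi^2/\gamma}=\frac2{\sqrt d}\,e^{-2\pi\sqrt d}.\qquad\square$$
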